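# ROBUST INDUCTIVE INFERENCE BY ITERATIVELY WORKING AND CONSISTENT STRATEGIES WITH ANOMALIES

Claude

*Autonomous unpublished manuscript*

### Abstract

A set of recursive functions is robustly identifiable if its image under every general recursive operator is identifiable. For examples given in natural order, we determine the robust power of consistent strategies, of iteratively working strategies which use their last $m$ hypotheses and last $n$ examples, and of unrestricted strategies, with any finite number of anomalies. Exactly four types remain, and they form a chain: consistent, iterative, iterative with finitely many anomalies, and unrestricted. Thus no fixed number of anomalies helps an iterative strategy robustly, but an unspecified finite number does, although it is known to be robustly useless for unrestricted strategies. We also show that a finite rewritable register gives an iterative strategy more robust power with each additional value. All separating sets consist of $\{0,1\}$-valued functions.

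### 1. Introduction

In Gold's model [6] a strategy reads the values $f(0),f(1),\dots$ of a recursive function and produces programs, called hypotheses, which must converge to a program for $f$. The sets of functions identifiable in this way form the type $EX$. Two restrictions on strategies have long been regarded as natural [9, 14]. A *consistent* strategy produces only hypotheses which reproduce the examples read so far. An *iteratively working* strategy forgets these examples and works from its last hypothesis and the present example. The corresponding types satisfy $CONS\subsetneq IT\subsetneq EX$.

Miyahara [11] relaxed both restrictions. He let an iterative strategy use its last $m$ hypotheses and last $n$ examples, and proved that $m$ is irrelevant, noting that his argument does not apply to $n$. Following Case and Smith [4], he also admitted anomalies, and proved that each further anomaly increases the power of consistent and of iterative strategies. His witnesses are self-describing functions, whose value at $0$ is a nearly correct program.

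One would like to know which of these differences belong to the strategies, and which depend on how the functions are written down. The standard test, which goes back to Bārzdiņš, is *robustness*: all effective transforms of the set must be identifiable too. Fulk [5] showed that there are nontrivial robustly identifiable sets, but that anomalies add nothing to robust $EX$. Jain [7] separated behaviorally correct identification from $EX$ robustly, and Jain, Smith and Wiehagen [8] did the same for the levels of the mind change hierarchy. Closest to our subject, Case, Jain, Stephan and Wiehagen [3] proved that a set is in $CONS$ if strategies for its transforms can be computed *uniformly* from the transformations. We know of no earlier treatment of robust iterative inference of functions.

In this paper we apply the test, without uniformity, to the consistent and iterative types of [11] for the natural order of examples. Write $rID$ for the robust version of a type $ID$, and $*$ for finitely many anomalies. We show that these types, together with $EX$ and its versions with anomalies, reduce to

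$$rCONS\subsetneq rIT\subsetneq rIT^*\subsetneq rEX .$$

So iterative strategies exceed consistent ones robustly, forgetting costs power robustly, and Fulk's theorem on anomalies fails for strategies which forget. The last $n$ examples are robustly worthless. In contrast, a register with $b$ values gives a robust hierarchy which is strict at every $b$. Finitely many memory states were considered for language identification in [2], and a contrast between recent and freely chosen examples was found for language generation in [10]. Neither work concerns robustness.

Section 3 proves the equalities. Section 4 contains the main construction, which makes a set identifiable with little or no memory after any given transformation while leaving room for diagonalization. Section 5 proves the separations.

### 2. Preliminaries

$\mathbb N$ is the set of natural numbers, $\mathcal R$ the set of total recursive functions, and $(\varphi_i)$ an acceptable numbering [12]. The string $f(0)\cdots f(k-1)$ is written $f|k$. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of the string or function $\tau$. Two strings are *compatible* if one is a prefix of the other. For $a\in\mathbb N\cup\{*\}$, $\varphi_h=^af$ means that $\varphi_h$ is wrong or undefined on at most $a$ arguments (finitely many if $a=*$). A *strategy* is a partial recursive function.

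DEFINITION 2.1. Let $U\subseteq\mathcal R$, $a\in\mathbb N\cup\{*\}$ and $m,n\ge1$.

(1) $U\in EX^a$ iff there is a strategy $S$ such that, for all $f\in U$, the values $S(f|k)$ are defined and converge to some $h$ with $\varphi_h=^af$.

(2) $U\in CONS^a$ iff, in addition, $\varphi_{S(f|k)}$ is always wrong or undefined on at most $a$ arguments below $k$.

(3) $U\in ITE^a_{m,n}$ iff there is a strategy $S$ such that, for all $f\in U$, the following sequence is defined and converges to some $h$ with $\varphi_h=^af$. We put $h_0=0$, and $S$ computes $h_{k+1}$ from $k$, the last $m$ of $h_0,\dots,h_k$, and the last $n$ of $f(0),\dots,f(k)$ (all of them if there are fewer).

We put $IT^a=ITE^a_{1,1}$ and omit the superscript $0$. Note that $CONS^*=EX^*$. $NUM$ consists of the subsets of effectively enumerable sets of recursive functions.

DEFINITION 2.2. A *machine with $b$ register values* has a state in $\mathbb N$ and a register in $\{1,\dots,b\}$, with fixed initial contents. At time $k$ a partial recursive function computes their new contents from the old ones and $(k,f(k))$. A recursive function assigns a hypothesis to each state. The machine *identifies* $f$ (with $a$ anomalies) iff all steps are defined and the states converge to one whose hypothesis computes $f$ (with at most $a$ anomalies). The register need not converge. $U\in REG_b$ iff one such machine identifies every member of $U$ without anomalies.

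Clearly $REG_b\subseteq REG_{b+1}\subseteq EX$. If $b=1$ we speak of a machine *without register*.

An *operator* means a general recursive operator, that is, a map $\Theta$ on total functions computed by an oracle machine which halts on every argument for every total oracle. For a string $\sigma$, let $\Theta(\sigma)$ be the longest string of length at most $|\sigma|$ each of whose entries this machine computes from $\sigma$ within $|\sigma|$ steps. This map on strings is recursive and monotone, and $\Theta(f)=\bigcup_k\Theta(f|k)$.

DEFINITION 2.3. For a type $ID$, $U\in rID$ iff $\Theta(U)\in ID$ for every operator $\Theta$.

Thus $rID\subseteq ID$, and $U\in rID$ implies $\Theta(U)\in rID$. We use two known results.

THEOREM 2.1. (Gold [6], Wiehagen [14]) $NUM\subseteq CONS\subseteq IT$.

THEOREM 2.2. (Fulk [5]) $rEX^*=rEX$.

PROOF. We recall the argument. Let $\Theta(f)(\langle x,y\rangle)=f(x)$, and suppose $\Theta(U)\in EX^*$. Let $\psi_{h,j}(x)$ be the first value $\varphi_h(\langle x,y\rangle)$ with $y\ge j$ found by dovetailing. If $\varphi_h=^*\Theta(f)$, then every $\psi_{h,j}$ is total and almost all of them equal $f$. From $f$ one finds in the limit such an $h$ and the least $j$ with $\psi_{h,j}=f$. So $U\in EX$. Now apply this to every image of a set in $rEX^*$. □

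LEMMA 2.3. (1) *$U\in IT^a$ iff a machine without register identifies $U$ with $a$ anomalies. In particular $REG_1=IT$.*

(2) *The types $IT^a$ and $REG_b$ are closed under adding finitely many recursive functions to a set.*

PROOF. (1) An iterative strategy is a machine whose state is its hypothesis. Conversely, a state can be coded into its hypothesis by injective padding, as in [11, Theorem 3.1].

(2) To add $g$, conjecture $g$ as long as the input agrees with it. At the first disagreement, recompute the input read so far and run the given machine on it. □

### 3. Recent Examples and Bounded Numbers of Anomalies

One operator removes the effect of $m$, $n$ and every finite $a$. It combines repetition of values, as in [5], with gaps. Put

$$W(f)=V_0V_1V_2\cdots,$$

where the block $V_x$ consists of $2x+1$ copies of $f(x)$ followed by $x$ zeros.

THEOREM 3.1. *Let $U\subseteq\mathcal R$, $a\in\mathbb N$ and $m,n\ge1$.*

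(1) *If $W(U)\in CONS^a$, then $U\in CONS$.*

(2) *If $W(U)\in ITE^a_{m,n}$, then $U\in IT$.*

(3) *If $W(U)\in ITE^*_{m,n}$, then $U\in IT^*$.*

PROOF. Let $S$ be the given strategy and $d=\max(a,n)$. For a string $\eta$ and a program $h$, let $\mathrm{dec}(\eta,h)$ be the following program. On $x<|\eta|$ it returns $\eta(x)$. On any other $x$ it runs $\varphi_h$ in parallel on the first $2x+1$ positions of block $x$, and returns a value as soon as that value has appeared $x+1$ times. This value is $f(x)$ whenever $\varphi_h$ has at most $x$ anomalies on these positions.

(1) On $f|k$ output $\mathrm{dec}(f|\min(k,d),\,S(V_0\cdots V_{k-1}))$. These programs are consistent and converge to a program for $f$.

(2), (3) We describe a machine without register. Its state holds the first $d$ values of $f$, as far as they have been read, and the last $m$ hypotheses of $S$. On $(x,f(x))$ it feeds $V_x$ to $S$. For this it needs the $n-1$ values of $W(f)$ which precede $V_x$. If $x>d$ they are zeros, and otherwise they can be computed from the stored values. Its hypothesis is $\mathrm{dec}$ of the stored values and the last hypothesis of $S$. The states converge. The final hypothesis is correct everywhere in case (2), and almost everywhere in case (3). □

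Applying the theorem to every image of a set, we obtain the following.

COROLLARY 3.2. *For $a\in\mathbb N$ and $m,n\ge1$,*

$$rCONS^a=rCONS,\qquad rITE^a_{m,n}=rIT,\qquad rITE^*_{m,n}=rIT^* .$$

### 4. Frames and Their Refinement

A frame is an effective supply of games in which a program builds a function by choosing among finitely many continuations. We show that every frame can be thinned out so that its image under a given operator is identifiable with restricted memory.

Let $Z$ be the set of functions $\sigma0^\infty$ with $\sigma$ a binary string. Its members are given by finite codes.

DEFINITION 4.1. A *figure* consists of finitely many members of $Z$, called *teeth*, and finitely many binary strings, called *handles*, arranged in one of the following ways.

(1) A *comb of width* $w\ge1$ has one handle $\beta$ and teeth $\alpha_1,\dots,\alpha_w$. There are positions $k_1<\dots<k_w<|\beta|$ with $\beta(k_i)=1$ and $(\beta|k_i)0\sqsubseteq\alpha_i$.

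(2) Let $b\ge2$ and $u_i=1^{i-1}0^{b-i}$ for $1\le i\le b$. A *$b$-fork* has, for some binary string $\rho$, the $b$ teeth $\alpha_i=\rho u_i0^\infty$ and $b$ handles $\beta_i\sqsupseteq\rho u_i1$.

The *stem* of a figure is the longest common prefix of its teeth and handles.

No tooth extends a handle. Given figures $K_0,\dots,K_s$, a program $e$ *answers* with $\varphi_e(\langle K_0,\dots,K_s\rangle)$. Two sorts of answers are recognized.

- A *move* is a prefix of a tooth of $K_s$ which is longer than all handles of $K_s$. It determines this tooth, and is called a move *along* it.
- A *stop* is a finite subset of $Z$. For combs, its members must extend the stem of $K_0$. For forks, they must be teeth of $K_s$.

DEFINITION 4.2. A *frame* $F$ consists of a nonempty recursively enumerable set $P$ of binary strings, called *places*, and a partial recursive function $C$. For all $p\in P$, $w\ge1$ and $e\in\mathbb N$, they must yield a sequence of figures $K_s=C(p,w,e,s)$, called the *run* $(p,w,e)$, as follows.

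(1) $K_0$ is defined and its stem extends $p$.

(2) If $e$ answers $K_0,\dots,K_s$ by a move $\sigma$, then $K_{s+1}$ is defined and its stem extends $\sigma$. In every other case, including divergence of $e$, $K_s$ is the last figure of the run.

(3) Every handle in the run is a place.

In a *comb frame* each $K_s$ is a comb of width $w$. In a *$b$-fork frame* each $K_s$ is a $b$-fork, whatever $w$ is.

The stems of a run increase strictly. The union of the stems of an infinite run is therefore a $\{0,1\}$-valued recursive function, its *limit*. Let $A(F)$ be the set of all limits, and $B(F)$ the union of all stops given in runs of $F$. A frame $F'$ of the same kind *refines* $F$ if $A(F')\subseteq A(F)$ and $B(F')\subseteq B(F)$.

Frames of each kind exist. Take all binary strings as places, and let $\sigma$ be $p$ or the last move. Use the comb with handle $\sigma1^w$ and teeth $\sigma1^i0^\infty$ $(i<w)$, or the $b$-fork with stem $\sigma$ and handles $\sigma u_i1$.

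LEMMA 4.1. *Every place of $F$ is a prefix of at least two members of $A(F)$.*

PROOF. A program which always moves yields a limit above any given place. A handle of the first figure of this run is again a place and is not a prefix of that limit. So it yields a second one. □

THEOREM 4.2. *Let $F$ be a frame and $\Theta$ an operator. Then $F$ has a refinement $F'$ such that, with $A'=A(F')$ and $B'=B(F')$,*

(1) *if $F$ is a comb frame, then $\Theta(A')\in IT$ and $\Theta(A'\cup B')\in IT^*$;*

(2) *if $F$ is a $b$-fork frame, then $\Theta(A'\cup B')\in REG_b$.*

PROOF. Suppose first that, for some place $p$, the images under $\Theta$ of all places extending $p$ are pairwise compatible. Keep only these places, with their runs. Every prefix of a member of $A'$ is a prefix of a handle, hence of one of these places. So $\Theta$ is constant on $A'$. Since $B'\subseteq Z$, we get $\Theta(A'\cup B')\in NUM\subseteq IT$, which proves both claims.

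From now on suppose that every place has two extensions in $P$ with incompatible images.

*Step 1: splitting.* Each such splitting lengthens the image, and $P$ is recursively enumerable. Hence the following holds.

(S) From $p\in P$ and $t\in\mathbb N$ we can compute $x\ge t$ and places $p',p''\sqsupseteq p$ such that $\Theta(p')(x)$ and $\Theta(p'')(x)$ are defined and different. Necessarily $x\ge|\Theta(p)|$.

Apply (S) repeatedly, each time keeping one place and splitting the other. This computes from $p$ a sequence of places $p^0,p^1,\dots\sqsupseteq p$ with pairwise incompatible images and

$$|\Theta(p^c)|>\max(c,|\Theta(p)|).$$

All choices in this proof are made by fixed algorithms.

*Step 2: the new frame.* Number the pairs $(w,e)$ effectively by $c\in\mathbb N$. For $p\in P$, the new run $(p,w,e)$, also written $(p,c)$, is obtained from the old run $(p^c,2w,e')$, where $e'$ is the following program.

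It turns each old figure $K_s$ into a figure $K'_s$ by extending the handles within $P$ and, for combs, deleting $w$ teeth. It submits $K'_0,\dots,K'_s$ to $e$. If $e$ answers by a stop, $e'$ gives the same stop. If $e$ answers after $t_s$ steps by a move $\sigma$, then $e'$ makes a move $\sigma_s\sqsupseteq\sigma$ along the same tooth. Otherwise $e'$ diverges. Steps 4 and 6 specify $K'_s$ and $\sigma_s$. They are computed from $w$, $e$ and $K_0,\dots,K_s$, so $e'$ can be computed from $(w,e)$.

The stem of $K'_s$ extends that of $K_s$, and moves and stops for the new figures are moves and stops for the old ones. Fix $p_*\in P$. Let $P'\subseteq P$ be the least set which contains $p_*$ and all handles of new runs starting at its members. It is recursively enumerable. With the figures $K'_s$ it forms a frame $F'$ which refines $F$.

*Step 3: the common part of the machines.* The machine has *recording states* $[p,\eta]$ and *run states* $(p,c)$, with $p\in P'$. It starts in $[p_*,\text{empty string}]$. In $[p,\eta]$ it appends the new value to $\eta$. If the result is $\Theta(p^c)$ for some $c$, it enters the run state $(p,c)$. This test is effective, since only $c<|\eta|$ need be tried. The hypothesis of $(p,c)$ is a program which simulates the new run and applies $\Theta$ to the union of its stems.

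Steps 4 and 6 define the behaviour in run states so that the following holds whenever $(p,c)$ is entered on reading $\Theta(p^c)$.

(i) If the input extends $\Theta(\beta)$ for a handle $\beta$ of the new run, the machine reaches a state $[\beta,\eta]$, where $\eta$ is the input read so far and $\eta\sqsubseteq\Theta(\beta)$.

(ii) If the new run has a limit $f$ and the input is $\Theta(f)$, the state never changes again.

By (i) and induction on the generation of $P'$ we then get:

(iii) For all $p\in P'$ and all $c$, on every input extending $\Theta(p^c)$ the machine enters $(p,c)$ on reading $\Theta(p^c)$.

The limit of the run $(p,c)$, or any member of its stop, extends $p^c$. So (ii) and (iii) show that the machine identifies $\Theta(A')$.

*Step 4: combs.* The comb $K_s$ has $2w$ teeth. Apply (S) to its handle to get a position $x_s$, requiring $x_s>\max(x_{s-1},t_{s-1})$ if $s>0$. We obtain two places whose images have different values at $x_s$. One of these values, say $y_s$, differs from $\Theta(\alpha)(x_s)$ for at least $w$ teeth $\alpha$. Let $K'_s$ consist of $w$ such teeth and the place $\beta_s$ with $\Theta(\beta_s)(x_s)=y_s$. Choose $\sigma_s$ so long that $|\Theta(\sigma_s)|>x_s$. Then

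$$\Theta(\sigma_s)(x_s)\ne y_s. \tag{4.1}$$

Call $(x_s,y_s)$ the *signal* of stage $s$.

Given $(p,c)$ and an example $(x,y)$, we can decide whether it is a signal of this run. Simulate the run, allowing $e$ only $x$ steps for each answer, and finish as soon as $x_s\ge x$ or $e$ makes no move in time. All other computations involved halt. If $e$ needs more than $x$ steps for a move, all later signals lie beyond $x$.

In the run state $(p,c)$ the machine ignores every example which is not a signal. On the signal of stage $s$ it enters $[\beta_s,\Theta(\beta_s)|(x_s+1)]$. No register is used.

A limit extends every $\sigma_s$, so (4.1) gives (ii). The handle $\beta_s$ extends $\sigma_j$ for $j<s$, so an input extending $\Theta(\beta_s)$ contains none of the earlier signals. It does contain $(x_s,y_s)$, and $|\Theta(p^c)|\le x_s<|\Theta(\beta_s)|$. As the positions $x_j$ increase, (i) follows. Hence $\Theta(A')\in IT$. Note that this machine, which we call $L$, is defined on every input.

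*Step 5: combs with stops.* We define a machine $L^*$ without register. Normally it simulates $L$ and uses the hypothesis of $L$. It also stores the set $Q$ of run states which $L$ has entered, and a set $X\subseteq Z$ of discarded functions.

At time $k$ it simulates each run in $Q$ for $k$ steps. If it finds members of stops which are not in $X$, it takes the one with least code, say $z$, and begins a *trial*. It suspends $L$, stores the time, and conjectures $\Theta(z)$. Its state stays fixed while the incoming values agree with $\Theta(z)$. At a disagreement it recomputes the values received during the trial and feeds them, with the present one, to $L$. It then updates $Q$, puts $z$ into $X$, and resumes normal work.

If some trial lasts forever, $L^*$ identifies the input with finitely many anomalies. Suppose that no trial does. Then $L$ is simulated on the whole input.

If the input is in $\Theta(A')$, then $Q$ stays finite. So there are finitely many trials, and $L^*$ converges with $L$.

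The input cannot be $\Theta(z)$ with $z\in B'$. Indeed, by (iii) a run whose stop contains $z$ would enter $Q$. Each function is tried at most once, so $z$ would eventually be tried, and that trial would never end.

Thus $\Theta(A'\cup B')\in IT^*$, and (1) is proved.

*Step 6: forks.* Keep all $b$ teeth of $K_s$. Extend the handles within $P$ so that their images are pairwise incompatible and none is a prefix of $\Theta(\alpha)$ for a tooth $\alpha$. Each of these finitely many conditions is met by splitting one handle with (S) and choosing the half which differs from the other object at $x$. If that object is a handle, first extend it until its image is longer than $x$. Further extensions preserve a condition once it is met.

Choose $\sigma_s$ so that $|\Theta(\sigma_s)|$ exceeds $s$, $t_s$ and the lengths of the images of the handles of $K'_s$. Then $\Theta(\sigma_s)$ is incompatible with these images. So the images of all handles in the new run are pairwise incompatible.

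Let $s(k)$ be the least $s$ such that $s=k$ or $e$ does not answer $K'_0,\dots,K'_s$ by a move within $k$ steps. Put

$$T_k=\{\Theta(\alpha)|k:\ \alpha\text{ is a tooth of }K'_{s(k)}\}.$$

This set has at most $b$ elements and can be computed from $p,c,k$. If the run continues beyond stage $s(k)$, then $|\Theta(\sigma_{s(k)})|>k$. This has two consequences.

(a) If $g$ is the limit of the run or a tooth of its last figure, then $\Theta(g)|k\in T_k$ for all $k$. For either $g$ is a tooth of $K'_{s(k)}$ or it extends $\sigma_{s(k)}$.

(b) If $\beta$ is a handle of $K'_s$ and $k=|\Theta(\beta)|$, then $s\le s(k)$ and $\Theta(\beta)\notin T_k$. For $s>s(k)$ would give $\beta\sqsupseteq\sigma_{s(k)}$ and so $|\Theta(\beta)|>k$. If $s=s(k)$, use the choice of the handles. If $s<s(k)$, every tooth of $K'_{s(k)}$ extends $\sigma_s$, whose image is incompatible with $\Theta(\beta)$.

In the run state $(p,c)$, after $k$ values, the register holds the rank in $T_k$ of the input read so far. This is possible on entry, because all teeth extend $p^c$. On the next value the machine can therefore reconstruct its whole input. If this lies in $T_{k+1}$, it updates the register. Otherwise it stores the input, and goes on storing until the input equals $\Theta(\beta)$ for a handle $\beta$ of the run. This test is effective by (b). It then enters $[\beta,\Theta(\beta)]$. Now (i) follows from (b) and the incompatibility of the images of handles, and (ii) follows from (a).

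We add one rule for the run state. If, after $k$ values, $e$ is seen to answer $K'_0,\dots,K'_{s(k)}$ by a stop within $k$ steps, the machine also writes into its state the first tooth $\alpha$ of $K'_{s(k)}$ whose image extends the input so far. It then conjectures $\Theta(\alpha)$. This does not affect (i) or (ii). On an input $\Theta(z)$ with $z$ in the stop of the run, the machine stays in the run by (a), and $\alpha$ converges to a tooth with $\Theta(\alpha)=\Theta(z)$. By (iii), $\Theta(A'\cup B')\in REG_b$. □

The first case distinction is the splitting dichotomy familiar from Spector's construction of a minimal degree [13]. The main point is Step 4. A machine without register cannot check that its input has followed a given string, so it must recognize a handle from a single example. Giving up half of the teeth provides such an example, and a frame can afford this loss any finite number of times because it offers combs of every width.

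### 5. Robust Separations

We first show that no refinement destroys the room for diagonalization. The first argument adapts the classical one against consistent strategies [1, 14].

LEMMA 5.1. *If $F$ is a comb frame, then $A(F)\notin CONS$ and $A(F)\cup B(F)\notin IT$.*

PROOF. Suppose that a strategy identifies $A(F)$, and write $S(\tau)$ for its hypothesis after the string $\tau$. By Lemma 4.1, $S$ is defined on all prefixes of places. In a comb of width $2$ with stem $\rho$, the tooth $\alpha_1$ extends $\rho0$, while $\alpha_2$ and the handle extend $\rho1$.

Let $e$ answer combs with stems $\rho_0,\dots,\rho_s$ as follows.

- If $s>0$, $\rho_{s-1}0\sqsubseteq\rho_s$ and $S(\rho_{s-1}0)=S(\rho_{s-1})$, tested in this order, it stops with $\{\rho_{s-1}0^\infty,\rho_{s-1}10^\infty\}$.
- Otherwise it moves along $\alpha_2$ if $S(\rho_s1)\ne S(\rho_s)$, and along $\alpha_1$ if not.

In a run $(p,2,e)$ the program evaluates $S$ only on prefixes of the present handle, so it always answers. If it never stopped, the hypothesis would change immediately after every $\rho_s$ on the limit of the run, which is impossible. So it stops at some stage $s$, and for $\rho=\rho_{s-1}$ we have

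$$S(\rho0)=S(\rho)=S(\rho1).$$

The strings $\rho1$ and $\rho0$ are prefixes of the handles of stages $s-1$ and $s$, hence of members of $A(F)$. One program cannot agree with both, so the strategy is not consistent on $A(F)$. If the strategy is iterative, it behaves identically on $\rho0^\infty$ and $\rho10^\infty$. Both are in $B(F)$, and it fails on at least one. □

For the next lemma let $\tau_0,\tau_1,\dots$ list the binary strings effectively, and define an operator $\Delta$ by

$$\Delta(f)(x)=\begin{cases}1,&\text{if the prefix of $f$ of length }|\tau_x|\text{ precedes }\tau_x\text{ lexicographically},\\0,&\text{otherwise.}\end{cases}$$

Thus $\Delta(f)$ is the Dedekind cut of $f$. On $\{0,1\}$-valued functions it has two properties.

(D1) If $g$ lies lexicographically between $\alpha$ and $\alpha'$, then $\Delta(g)(x)\in\{\Delta(\alpha)(x),\Delta(\alpha')(x)\}$ for every $x$. This holds because $\Delta(\cdot)(x)$ is monotone and two-valued.

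(D2) If $g\ne g'$, then $\Delta(g)$ and $\Delta(g')$ differ infinitely often. They differ whenever $\tau_x$ is a sufficiently long prefix of the larger function.

LEMMA 5.2. *If $F$ is a $2$-fork frame, then $\Delta(A(F))\notin IT^*$.*

PROOF. Suppose that an iterative strategy $S$ identifies $\Delta(A(F))$ with finitely many anomalies. Let $e$ answer a fork with stem $\rho$ as follows. It computes the hypothesis $h$ of $S$ after the string $\eta=\Delta(\rho)$. It searches for $x\ge|\eta|$ and a tooth $\alpha$ such that $S(h,x,\Delta(\alpha)(x))$ is defined and differs from $h$. Then it makes a move $\sigma$ along $\alpha$ with $|\Delta(\sigma)|>x$.

We show that $e$ always moves in a run of $F$. By Lemma 4.1 the handle $\beta_1$ has two extensions in $A(F)$. In particular $h$ is defined. By (D2), $h$ cannot be the final hypothesis on both of their images. So for one of them, say $g$, there is $x\ge|\eta|$ such that $S(h,x,\Delta(g)(x))$ is defined and differs from $h$. Since $g$ extends $\rho01$, it lies between the teeth $\rho0^\infty$ and $\rho10^\infty$. By (D1) the search succeeds.

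Let $f$ be the limit of the run. At each stage, $S$ on $\Delta(f)$ has the hypothesis $h$ after $\eta$, and cannot keep it through position $x$. As $|\eta|$ tends to infinity, $S$ does not converge on $\Delta(f)$, a contradiction. □

So the shape of a comb matters. When a handle has teeth on both sides, every single example of its image under $\Delta$ also occurs on a tooth, and no signal exists.

LEMMA 5.3. *If $b\ge1$ and $F$ is a $(b+1)$-fork frame, then $A(F)\cup B(F)\notin REG_b$.*

PROOF. Suppose that a machine with $b$ register values identifies this set. Let $e$ answer a fork with stem $\rho$ by running the machine on $\rho u_1,\dots,\rho u_{b+1}$. In a run of $F$ these computations halt, by Lemma 4.1. If the state changes while some $u_i$ is read, $e$ moves along $\alpha_i$. Otherwise two of these equally long strings lead to the same state and register value, and $e$ stops with the two corresponding teeth.

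If $e$ never stops, the states diverge on the limit of the run. If it stops, the machine has the same final hypothesis on two different members of $B(F)$. Both cases are impossible. □

THEOREM 5.4. *There are sets $U_1,U_2,U_3$ and $U_{4,b}$ $(b\ge1)$ of $\{0,1\}$-valued recursive functions such that*

(1) *$U_1\in rIT$, and $U_1\notin CONS^a$ for all $a\in\mathbb N$;*

(2) *$U_2\in rIT^*$, and $U_2\notin ITE^a_{m,n}$ for all $a\in\mathbb N$ and $m,n\ge1$;*

(3) *$U_3\in rREG_2$, and $U_3\notin ITE^*_{m,n}$ for all $m,n\ge1$;*

(4) *$U_{4,b}\in rREG_{b+1}\setminus REG_b$.*

PROOF. Let $\Theta_0,\Theta_1,\dots$ be a list, not necessarily effective, of all operators. For each kind of frame, Theorem 4.2 gives frames $F_0,F_1,\dots$, each refining its predecessor, such that $F_j$ satisfies the conclusion of that theorem for $\Theta_j$. As in earlier robust constructions [5, 8], each operator will be allowed finitely many exceptional functions.

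(1) Use comb frames. By Lemma 5.1 choose $f_j\in A(F_j)$ which the $j$-th strategy does not identify consistently. Then $U=\{f_j:j\in\mathbb N\}\notin CONS$. For every $k$,

$$\Theta_k(U)\subseteq\Theta_k(A(F_k))\cup\{\Theta_k(f_j):j<k\}.$$

So $U\in rIT$ by Lemma 2.3. Put $U_1=W(U)$ and apply Theorem 3.1(1).

(2) Use comb frames again. By Lemma 5.1 choose $f_j\in A(F_j)\cup B(F_j)$ which the $j$-th iterative strategy does not identify. The same reasoning gives $U\in rIT^*\setminus IT$. Put $U_2=W(U)$ and apply Theorem 3.1(2).

(3) Use $2$-fork frames. By Lemma 5.2 choose $f_j\in A(F_j)$ such that the $j$-th iterative strategy does not identify $\Delta(f_j)$ with finitely many anomalies. Then $U\in rREG_2$ and $\Delta(U)\notin IT^*$. Put $U_3=W(\Delta(U))$ and apply Theorem 3.1(3).

(4) Use $(b+1)$-fork frames. By Lemma 5.3 choose $f_j\in A(F_j)\cup B(F_j)$ on which the $j$-th machine with $b$ register values fails, and put $U_{4,b}=\{f_j:j\in\mathbb N\}$. □

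COROLLARY 5.5. *Let examples be given in natural order.*

(1) *Each of $rCONS^a$, $rITE^a_{m,n}$ and $rEX^a$, for $a\in\mathbb N\cup\{*\}$ and $m,n\ge1$, is one of the four types*

$$rCONS\subsetneq rIT\subsetneq rIT^*\subsetneq rEX .$$

(2) $rIT=rREG_1\subsetneq rREG_2\subsetneq rREG_3\subsetneq\cdots\subseteq rEX$.

PROOF. The equalities in (1) follow from Corollary 3.2, Theorem 2.2 and $CONS^*=EX^*$. The inclusions follow from Theorem 2.1 and $rIT^*\subseteq rEX^*=rEX$. They are strict by Theorem 5.4(1)–(3), since $REG_2\subseteq EX$. Part (2) follows from Lemma 2.3 and Theorem 5.4(4). □

The strategies for the sets $\Theta_k(U)$ are not obtained effectively from programs for the operators. This cannot be avoided: by the theorem of [3] quoted in Section 1, such uniformity would put the separating sets into $CONS$. We have not determined the robust types for examples given in arbitrary order.
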